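# Robustness properties of SIMPLS regression at tied singular values

Claude

*Autonomous unpublished manuscript*

**Abstract**

With several responses, each step of the SIMPLS algorithm selects a dominant singular vector of a deflated cross-covariance matrix. The known influence function of the robust SIMPLS slope therefore has one singular value gap per component in its denominators, and it is undefined when any of these gaps closes. We show that all these singularities cancel except the last one. For a nonsingular scatter matrix, the whitened weight vectors are the eigenvectors of a single symmetric matrix, which is a locally Lipschitz function of the scatter matrix. This gives inequalities of Weyl and Davis–Kahan type for SIMPLS. After rescaling, their constants depend only on the condition number of the regressors and, exponentially, on the number $k$ of components. If the scatter estimator has a bounded influence function, the gross-error sensitivity of the slope is at most a constant divided by the last relative gap. This order is attained at well-conditioned models without ties whose $k$th singular value stays away from zero. The NIPALS algorithm has no such cancellation. Finally, we introduce a tapered SIMPLS slope that satisfies a bound of the same kind without any gap assumption.

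**Key words:** Partial Least Squares Regression, SIMPLS, Influence Function, Eigengap, Matrix Perturbation, Robustness.

## 1 Introduction

Partial Least Squares (PLS) regression predicts $q$ responses from $k$ linear combinations of $p$ regressors. In the SIMPLS algorithm [1] these combinations depend on the data only through a scatter matrix. Vanden Branden and Hubert [2] made the method robust by inserting a robust scatter estimator, such as the MCD. They computed the influence functions of the weight vectors and the slope, and found them to be bounded when that of the scatter estimator is.

Their result needs an assumption at every step $a\le k$: the two largest singular values $\lambda_{1a}$ and $\lambda_{2a}$ of the deflated cross-covariance matrix must differ. The influence function of the $a$th weight vector contains the factor $1/(\lambda_{1a}^2-\lambda_{2a}^2)$ and is passed on to all later steps. A term-by-term bound for the slope thus contains a product of $k$ reciprocal gaps. For $q\ge2$ a gap can be arbitrarily small even at a well-conditioned model, for instance when two responses are about equally related to the regressors. We ask which of these $k$ singularities are really present in the slope.

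In principal component analysis the answer is known. The span of the first $k$ eigenvectors is sensitive only to the gap after the $k$th eigenvalue [3, 4], and the other denominators drop out of its influence function [5]. This relies on the vectors being eigenvectors of one matrix. The SIMPLS weight vectors come from $k$ different matrices, each of which depends on the earlier choices. In the closely related NIPALS algorithm [6], an early tie does make the final slope jump, as we shall see.

Most earlier work on the sensitivity of PLS concerns $q=1$, where ties cannot occur and the weight vectors span a Krylov space. For this case, influence functions were obtained in [7], the Jacobian of the equivalent conjugate gradient iterate in [8], and a perturbation bound in terms of the condition number of the Krylov space in [9]. For general $q$, SIMPLS is $\sqrt n$-consistent when $k$ equals the true number of components [10]. We know of no perturbation bound for multi-response SIMPLS that is uniform in the intermediate gaps.

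In this paper we construct one matrix whose eigenvectors give all the SIMPLS weight vectors, and we prove that it depends on a nonsingular scatter matrix in a locally Lipschitz way. It follows that only the last gap matters for the slope. Our bounds do not depend on $p$ or $q$, and they hold for finite perturbations as well as infinitesimal ones.

Section 2 describes the algorithm and the new matrix. Section 3 contains the perturbation bounds and the results on the influence function. In Section 4 we show that the last singularity can be removed from the slope but not from the space of weight vectors. Section 5 concludes, and the proofs are collected in the Appendices.

## 2 The algorithm

### 2.1 The SIMPLS algorithm

Let $\Sigma$ be a positive definite scatter matrix with blocks $\Sigma_x$, $\Sigma_{xy}=\Sigma_{yx}'$ and $\Sigma_y$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean or spectral norm, and $1\le k<p$ throughout.

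A *run* of SIMPLS is a sequence of unit vectors $\mathbf r_1,\dots,\mathbf r_p$ in which $\mathbf r_a$ attains

$$\lambda_a=\max\{\|\Sigma_{yx}\mathbf r\| : \|\mathbf r\|=1,\ \mathbf r'\Sigma_x\mathbf r_j=0\text{ for all }j<a\}. \tag{1}$$

Any maximizer is allowed, so there may be many runs. The deflated cross-covariance matrix at step $a$ is the orthogonal projection of $\Sigma_{xy}$ onto the subspace defined by the linear constraints in (1). Its two largest singular values are $\lambda_{1a}=\lambda_a$ and $\lambda_{2a}$, with $\lambda_{2a}=0$ if $q=1$. With $R_k=[\mathbf r_1,\dots,\mathbf r_k]$, the weight space $W_k$ is the column space of $R_k$, and the slope is

$$\mathcal B_k=R_k(R_k'\Sigma_xR_k)^{-1}R_k'\Sigma_{xy}. \tag{2}$$

The robust method of [2] evaluates (1) and (2) at a robust estimate $\hat\Sigma$.

Let $\mathcal E$ be the smallest $\Sigma_x$-invariant subspace containing the columns of $\Sigma_{xy}$. We say that the model has $u=\dim\mathcal E$ components. It is known [10] that $\lambda_a>0$ exactly when $a\le u$, and that $W_u=\mathcal E$ (see Lemma 1 in Appendix A). For $k\ge u$, the slope (2) is the regression slope $\Sigma_x^{-1}\Sigma_{xy}$.

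**An example**

Take $p=3$ and $q=k=2$, let $\Sigma_y$ be a large multiple of the identity, and put

$$\Sigma_x=\begin{pmatrix}1&0&2\\0&1&0\\2&0&5\end{pmatrix},\qquad \Sigma_{xy}=\begin{pmatrix}s&0\\0&1\\0&0\end{pmatrix},\qquad s>0. \tag{3}$$

At $s=1$ there is a tie in the first step, and $\mathbf r_1$ jumps from $\mathbf e_2$ to $\mathbf e_1$. For $1<s<\sqrt5/2$, the second step prefers $\mathbf e_2$ to $(2,0,-1)'/\sqrt5$. Hence $W_2=\operatorname{span}(\mathbf e_1,\mathbf e_2)$ on both sides of $s=1$, and the slope does not jump. At $s=\sqrt5/2$ there is a tie in the second step, and there the slope does jump.

NIPALS starts from the same $\mathbf r_1$ and also uses (2). Its second vector is the dominant left singular vector of $\Sigma_{xy}-\Sigma_x\mathbf r_1(\mathbf r_1'\Sigma_x\mathbf r_1)^{-1}\mathbf r_1'\Sigma_{xy}$. This matrix equals $[s\mathbf e_1,\mathbf 0]$ for $s<1$ and $[-2s\mathbf e_3,\mathbf e_2]$ for $s>1$, so the second step is far from a tie on both sides. Nevertheless, at $s=1$ the NIPALS slope jumps from

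$$\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix}\quad\text{to}\quad\begin{pmatrix}5&0\\0&0\\-2&0\end{pmatrix}.$$

### 2.2 SIMPLS as one eigenvalue problem

We whiten the regressors by setting

$$L=\Sigma_x^{-1/2},\qquad G=\Sigma_x^{-1},\qquad D=L\Sigma_{xy},\qquad C=DD',\qquad \mathbf t_a=\frac{L^{-1}\mathbf r_a}{\|L^{-1}\mathbf r_a\|}.$$

The $\mathbf t_a$ are orthonormal, and $\mathbf t_a$ maximizes $\mathbf t'C\mathbf t/\mathbf t'G\mathbf t$ among the vectors orthogonal to its predecessors. If $P_k$ is the orthogonal projector onto $\operatorname{span}(\mathbf t_1,\dots,\mathbf t_k)$, then $\mathcal B_k=LP_kD$.

**Theorem 1** *For every positive definite $\Sigma$ there is exactly one symmetric matrix $H$ whose eigenvalues $\rho_1\ge\dots\ge\rho_p$ and orthonormal eigenvectors $\mathbf t_1,\dots,\mathbf t_p$ satisfy*

$$\mathbf t_a'C\mathbf t_b=\max(\rho_a,\rho_b)\,\mathbf t_a'G\mathbf t_b\qquad\text{for all }a,b. \tag{4}$$

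*The whitened runs of SIMPLS are exactly the ordered orthonormal eigenbases of $H$, and $\rho_a=\lambda_a^2$ for every run. For $a<p$,*

$$\lambda_a^2-\lambda_{a+1}^2\ \le\ \lambda_{1a}^2-\lambda_{2a}^2\ \le\ \operatorname{cond}(\Sigma_x)\,(\lambda_a^2-\lambda_{a+1}^2). \tag{5}$$

Condition (4) is bilinear on each pair of eigenspaces, so it does not depend on the choice of eigenbasis.

The theorem explains the example. A tie in SIMPLS is a multiple eigenvalue of $H$. The algorithm runs through the whole eigenspace before it moves on, so the way the tie was broken is then forgotten. By (5), the gaps in [2] are comparable to the gaps between consecutive eigenvalues of $H$.

**Remark 1** The proof uses only that $C$ is symmetric and $G$ is positive definite. It therefore also gives a single matrix whose eigenvectors are the orthogonal discriminant vectors of Foley and Sammon [11].

## 3 Robustness properties of the SIMPLS estimates

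### 3.1 Perturbation bounds

Multiplying the regressors by one constant and the responses by another leaves the weight vectors unchanged and rescales the slope. For $\kappa>1$, every model with $\operatorname{cond}(\Sigma_x)<\kappa$ can be brought in this way into the open convex set

$$\mathcal S_\kappa=\{\Sigma\succ0:\ I\prec\Sigma_x\prec\kappa I,\ \ \Sigma_y\prec I\}.$$

We define the last relative gap and a constant by

$$\eta_k=1-\frac{\lambda_{k+1}^2}{\lambda_k^2},\qquad K=28\,k\,\kappa\,(1+2\kappa)^{k+1},$$

with $\eta_k=1$ when $\lambda_k=0$. We also put $\lambda_0=\infty$.

**Theorem 2** *Let $\Sigma,\tilde\Sigma\in\mathcal S_\kappa$ and $\delta=\|\tilde\Sigma-\Sigma\|$. Take any run at $\Sigma$ and any run at $\tilde\Sigma$, and mark the quantities of the latter with a tilde.*

*(a) For $a\le k+1$ we have $|\tilde\lambda_a-\lambda_a|\le K\delta$.*

*(b) Let $1\le j\le k$ and suppose that $\Delta=\min(\lambda_{j-1}-\lambda_j,\ \lambda_k-\lambda_{k+1})>0$. Then the largest principal angle $\Theta$ between $\operatorname{span}(\mathbf r_j,\dots,\mathbf r_k)$ and $\operatorname{span}(\tilde{\mathbf r}_j,\dots,\tilde{\mathbf r}_k)$ satisfies $\sin\Theta\le K\delta/\Delta$.*

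*(c) If $\eta_k>0$, then $\|\tilde{\mathcal B}_k-\mathcal B_k\|\le K\delta/\eta_k$.*

As in [4], the gaps are those of the unperturbed model only. Taking $j=k$ in (b) shows that a single weight vector is sensitive only to its two neighbouring gaps.

Part (c) has no factor $1/\lambda_k$. It therefore covers weak components, and also the case where more components are fitted than the model has. The matrix $\tilde\Sigma$ can be a sample estimate, or the value of a scatter functional under any contamination, provided that it lies in $\mathcal S_\kappa$.

**Remark 2** For $\kappa>2$ the constant must grow exponentially in $k$, because of the large shrinkage factors of PLS [12]. Take $q=1$, $\Sigma_x=\operatorname{diag}(a_1,\dots,a_{k+1})$ with distinct entries, and $\Sigma_{xy}=(s,\dots,s,\epsilon)'$. Then $\mathcal B_k=\psi_\epsilon(\Sigma_x)\Sigma_{xy}$ for a polynomial $\psi_\epsilon$ of degree less than $k$. As $\epsilon\to0$, this polynomial tends to $\{1-\prod_{i\le k}(1-t/a_i)\}/t$. The last coordinate of the slope is $\epsilon\psi_\epsilon(a_{k+1})$, and $\eta_k=1$ at $\epsilon=0$. Letting $a_1,\dots,a_k\to1$ and $a_{k+1}\to\kappa$ shows that the constant in (c) is at least $\{(\kappa-1)^k-1\}/\kappa$.

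### 3.2 The influence functions

Let $F$ be an elliptical distribution with center $\boldsymbol\mu$ and scatter $\Sigma\in\mathcal S_\kappa$. Let $\hat\Sigma$ be an affine equivariant scatter functional that is Fisher-consistent at $F$ and has an influence function. By [13], this function has the form

$$\mathrm{IF}(\mathbf z,\hat\Sigma;F)=\alpha_C(d)(\mathbf z-\boldsymbol\mu)(\mathbf z-\boldsymbol\mu)'-\beta_C(d)\Sigma, \tag{6}$$

where $d$ is the Mahalanobis distance of $\mathbf z$. We assume that $\gamma_C=\sup_{d>0}d^2|\alpha_C(d)|$ is positive and finite. This holds for the MCD and the reweighted MCD at the normal distribution [2].

Influence functions are one-sided limits as the contaminated fraction decreases to zero. We write $\gamma^*=\sup_{\mathbf z}\|\mathrm{IF}(\mathbf z,\mathcal B_k(\hat\Sigma);F)\|$ for the gross-error sensitivity of the slope.

**Theorem 3** *Under these assumptions the following statements hold.*

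*(a) If $\lambda_k>\lambda_{k+1}$, then the influence function of the slope exists at every $\mathbf z$, whatever ties occur in the earlier steps. It does not depend on how these ties are broken, and*

$$\gamma^*\le(\kappa+1)K\,\frac{\gamma_C}{\eta_k}.$$

*(b) If $\lambda_1>\dots>\lambda_{k+1}$ and $\eta_k\le1/2$, then*

$$\gamma^*\ge\gamma_C\,\lambda_{\min}(\Sigma)\left(\frac{\lambda_k}{24\kappa^3\eta_k}-1\right).$$

*(c) If $\lambda_k=\lambda_{k+1}>0$, then no rule for breaking ties makes $\mathcal B_k$ continuous at $\Sigma$.*

Thus the first $k-1$ singularities in the formulas of [2] cancel, and the last one does not. Suppose that $k$ and $\kappa$ are fixed and that $\lambda_k$ and $\lambda_{\min}(\Sigma)$ stay away from zero. At models without ties, $\gamma^*$ then has exact order $1/\eta_k$ as $\eta_k\to0$, uniformly in the earlier gaps. For $q=1$, inequality (5) gives $\eta_k\ge1/\kappa$, so the singularity is specific to several responses.

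**Remark 3** When $\lambda_k>\lambda_{k+1}$, the proof shows that $\mathcal B_k$ is Lipschitz near $\Sigma$ and has a derivative $\partial\mathcal B_k(V)$ in every direction $V$. Suppose that $\sqrt n(\hat\Sigma_n-\Sigma)$ converges in law to $V$. The directional delta method [14] then shows that $\sqrt n\{\mathcal B_k(\hat\Sigma_n)-\mathcal B_k(\Sigma)\}$ converges in law to $\partial\mathcal B_k(V)$.

### 3.3 An example: a tie that leaves a kink

At an early tie the map $\partial\mathcal B_k$ need not be linear. In (3), replace $\Sigma_x$ by the matrix with rows $(3,1,1)$, $(1,1,0)$ and $(1,0,1)$. At $s=1$ we have $\lambda_1=\lambda_2=1>\lambda_3$.

For $s<1$ we find $\mathbf r_1=\mathbf e_2$ and $\mathbf r_2\propto(1,-1,0)'$, so the third row of $\mathcal B_2$ vanishes. For $s>1$ we have $\mathbf r_1=\mathbf e_1$, and the Lagrange condition in (1) reads

$$(\Sigma_{xy}\Sigma_{yx}-\lambda_2^2I)\mathbf r_2=\xi\,(3,1,1)'$$

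for some number $\xi$. Its first and third coordinates give

$$r_{23}=-\frac{(s^2-\lambda_2^2)\,r_{21}}{3\lambda_2^2}.$$

As $s\downarrow1$, the vector $\mathbf r_2$ tends to $\pm(1,-3,0)'/\sqrt{10}$. By (5), $s^2-\lambda_2^2\ge(s^2-1)/\operatorname{cond}(\Sigma_x)$. The third row of $\mathcal B_2$ is $r_{23}\mathbf r_2'\Sigma_{xy}/\mathbf r_2'\Sigma_x\mathbf r_2$, so its norm is at least a constant times $s-1$.

The slope is therefore Lipschitz but not differentiable at $s=1$. In particular, Theorem 2 cannot be obtained by extending the formulas of [2] continuously to the ties.

## 4 Robustness properties without a gap

### 4.1 The weight space

One might hope to avoid the last singularity by choosing the weight vectors differently. This is impossible, for a topological reason of the kind found by Ellis [15] for plane fitting.

**Theorem 4** *Let $q\ge2$. There is no continuous map from $\{\Sigma\in\mathcal S_\kappa:\dim\mathcal E\ge k\}$ to the $k$-dimensional subspaces of $\mathbb R^p$ that equals $\mathcal E$ whenever $\dim\mathcal E=k$.*

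For $q=1$, by contrast, $W_k$ is such a map, by (5) and Theorem 2(b).

### 4.2 A tapered slope

The slope does admit a remedy. For $0<\tau<1$ define

$$\mathcal B_k^\tau=\sum_{a\le k,\ \lambda_a>0}w_a\,\frac{\mathbf r_a\mathbf r_a'\Sigma_{xy}}{\mathbf r_a'\Sigma_x\mathbf r_a},\qquad w_a=\min\left\{1,\ \frac1\tau\left(1-\frac{\lambda_{k+1}^2}{\lambda_a^2}\right)\right\}. \tag{7}$$

With all $w_a=1$ this is (2). A component is faded out only when it is nearly tied with the first discarded one. The cost is one extra SIMPLS step. Shrinking by the first discarded eigenvalue is a familiar device for a single symmetric matrix, as in [16], and Theorem 1 makes it available here.

**Theorem 5** *The slope $\mathcal B_k^\tau$ does not depend on the run, and it equals $\mathcal B_k$ whenever $\eta_k\ge\tau$. For all $\Sigma,\tilde\Sigma\in\mathcal S_\kappa$,*

$$\|\mathcal B_k^\tau(\tilde\Sigma)-\mathcal B_k^\tau(\Sigma)\|\le\frac K\tau\,\|\tilde\Sigma-\Sigma\|.$$

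*Under the assumptions of Section 3.2, and with no condition on the $\lambda_a$, its influence function exists and its gross-error sensitivity is at most $(\kappa+1)K\gamma_C/\tau$.*

A model with at most $k$ components has $\eta_k=1$, so there $\mathcal B_k^\tau$ is Fisher-consistent for the regression slope. Near a model with exactly $k$ components it coincides with $\mathcal B_k$, so it loses no asymptotic efficiency at that model.

**Remark 4** For every positive definite $\Sigma$ we have $\|\mathcal B_k^\tau\|\le\|L\|\,\|D\|\le\operatorname{cond}(\Sigma)^{1/2}$. The breakdown value of the tapered slope is therefore at least that of the scatter estimator.

## 5 Conclusions

For nonsingular scatter matrices, SIMPLS is a principal component analysis of the matrix $H$. Its slope tolerates ties in the first $k-1$ steps, which the NIPALS slope does not. The gap to monitor is $\eta_k$, and it can be read off from the covariances $\lambda_k$ and $\lambda_{k+1}$ that the algorithm produces. When it is small, one can change $k$ or use the tapered slope.

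Our constant $K$ is a worst-case value and is very large for strongly collinear regressors. Singular scatter estimates, such as the rank-deficient ones used when $p>n$, are not covered by our results.

## Appendix A. Properties of the matrix $H$

Given an orthonormal basis $\mathbf t_1,\dots,\mathbf t_p$, we write $M_{ab}=\mathbf t_a'M\mathbf t_b$ and $X_a=\operatorname{span}(\mathbf t_a,\dots,\mathbf t_p)$. We first recall a fact from [10].

**Lemma 1** *If a run has exactly $u$ positive values $\lambda_a$, then $W_u=\mathcal E$.*

**Proof of Lemma 1:** The Lagrange condition in (1) is $\Sigma_{xy}\Sigma_{yx}\mathbf r_a-\lambda_a^2\mathbf r_a\in\Sigma_xW_{a-1}$. For $a\le u$ it gives $\mathbf r_a\in\operatorname{col}\Sigma_{xy}+\Sigma_xW_{a-1}$, so $W_u\subset\mathcal E$ by induction. Since $\lambda_{u+1}=0$ or $u=p$, we have $\operatorname{col}\Sigma_{xy}\subset\Sigma_xW_u$. Hence $W_u\subset\Sigma_xW_u$, and the two spaces are equal by dimension. So $W_u$ is invariant and contains $\operatorname{col}\Sigma_{xy}$. ∎

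**Proof of Theorem 1:** Take a whitened run and put $\rho_a=\lambda_a^2$. These numbers are nonincreasing. Stationarity of the quotient on $X_a$ gives $C_{ba}=\rho_aG_{ba}$ for $b\ge a$. This is (4), so $\sum_a\rho_a\mathbf t_a\mathbf t_a'$ is a solution.

Conversely, let $H$ be any solution, with any ordered eigenbasis. Fix $a$ and put $\ell_b=\rho_a-\rho_b\ge0$ for $b\ge a$. By (4),

$$(\rho_aG-C)_{bc}=\min(\ell_b,\ell_c)\,G_{bc}\qquad(b,c\ge a). \tag{8}$$

For $\mathbf x=\sum_{b\ge a}x_b\mathbf t_b$, let $\mathbf x_s=\sum_{\ell_b>s}x_b\mathbf t_b$. Then

$$\mathbf x'(\rho_aG-C)\mathbf x=\int_0^\infty\mathbf x_s'G\mathbf x_s\,ds,\qquad \mathbf x'(\rho_aI-H)\mathbf x=\int_0^\infty\|\mathbf x_s\|^2\,ds.$$

With $\kappa_0=\operatorname{cond}(G)=\operatorname{cond}(\Sigma_x)$, it follows that for nonzero $\mathbf x\in X_a$

$$\frac1{\kappa_0}\left(\rho_a-\frac{\mathbf x'H\mathbf x}{\mathbf x'\mathbf x}\right)\le\rho_a-\frac{\mathbf x'C\mathbf x}{\mathbf x'G\mathbf x}\le\kappa_0\left(\rho_a-\frac{\mathbf x'H\mathbf x}{\mathbf x'\mathbf x}\right). \tag{9}$$

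So the maximum of $\mathbf x'C\mathbf x/\mathbf x'G\mathbf x$ on $X_a$ is $\rho_a$, and the maximizers are exactly the eigenvectors of $H$ in $X_a$ with eigenvalue $\rho_a$. By induction on $a$, the whitened runs are exactly the ordered eigenbases of $H$, and $\rho_a=\lambda_a^2$. Any one run thus determines every solution, which proves uniqueness.

The two largest eigenvalues of the pencil $(C,G)$ on $X_a$ are $\lambda_{1a}^2$ and $\lambda_{2a}^2$. The Courant–Fischer theorem applied to (9) gives the upper bound in (5). Since $X_{a+1}$ has codimension one in $X_a$, we also have $\rho_{a+1}\ge\lambda_{2a}^2$. This is the lower bound. ∎

We note two consequences. First, $H$ is continuous in $\Sigma$. Indeed, along a convergent sequence of scatter matrices the eigenvalues are bounded, and every limit point of the eigenvalues and eigenbases satisfies (4). Second, $H$ is semialgebraic, because its graph is a projection of a set defined by polynomial equations and inequalities.

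We shall use two further facts from [17]. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. A bounded semialgebraic function on $(0,\epsilon_0)$ has a limit at $0$.

Call $\Sigma$ *regular* if $\rho_1>\dots>\rho_p>0$. By (5), every step then has a simple dominant eigenvalue, so $\rho_a$ and $\mathbf t_a$ are locally smooth functions of $\Sigma$. A dot denotes the derivative in a direction $\dot\Sigma$.

On $\mathcal S_\kappa$ we have $\kappa^{-1}I\preceq G\preceq I$, $\|L\|\le1$, $\|D\|\le1$ and $\lambda_1\le\sqrt\kappa$. Moreover,

$$\|D'\mathbf x\|\le\lambda_a\|\mathbf x\|\qquad(\mathbf x\in X_a), \tag{10}$$

because $\mathbf x'C\mathbf x\le\rho_a\mathbf x'G\mathbf x$ on $X_a$.

Let $\|\dot\Sigma\|\le1$ and $J=\Sigma_x^{1/2}\succeq I$. The equation $J\dot J+\dot JJ=\dot\Sigma_x$ gives $\|\dot J\|\le1/2$. From $\dot L=-L\dot JL$, $\dot D=-L\dot JD+L\dot\Sigma_{xy}$ and $\dot G=-G\dot\Sigma_xG$ we obtain

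$$\|\dot L\|\le\tfrac12,\qquad\|\dot D\|\le\tfrac32,\qquad\|\dot G\|\le1. \tag{11}$$

The next lemma contains the cancellation of the gaps. Put $K_0=2\sqrt\kappa\,(1+2\kappa)^{k+1}$.

**Lemma 2** *Let $\Sigma\in\mathcal S_\kappa$ be regular and $\|\dot\Sigma\|\le1$. Define $h_{ba}=\mathbf t_b'\dot H\mathbf t_a$, $\mathbf h_a=(h_{ba})_{b\ge a}$ and $u_a=\|\mathbf h_a\|/\lambda_a$. Then $u_1+\dots+u_{k+1}\le K_0$.*

**Proof of Lemma 2:** We have $\dot\rho_a=h_{aa}$ and $\dot{\mathbf t}_a=\sum_{c\ne a}h_{ca}\mathbf t_c/(\rho_a-\rho_c)$. Fix $b\ge a$ and differentiate the identity $\mathbf t_b'(C-\rho_aG)\mathbf t_a=0$. With $\phi_{ba}=\mathbf t_b'(\dot C-\rho_a\dot G)\mathbf t_a$, this gives

$$\phi_{ba}-G_{ba}h_{aa}+\sum_{c\ne b}\frac{(C-\rho_aG)_{ca}}{\rho_b-\rho_c}h_{cb}+\sum_{c\ne a}\frac{(C-\rho_aG)_{bc}}{\rho_a-\rho_c}h_{ca}=0.$$

In the first sum, the numerator is $(\rho_c-\rho_a)G_{ca}$ for $c<a$ and zero otherwise. In the second sum, it is $(\rho_c-\rho_a)G_{bc}$ for $c<a$, and it is given by (8) for $c>a$. Hence

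$$\sum_{c\ge a}T_{bc}h_{ca}=\phi_{ba}-\sum_{c<a}\left(G_{bc}h_{ac}+\frac{\rho_c-\rho_a}{\rho_c-\rho_b}\,G_{ac}h_{bc}\right), \tag{12}$$

where $T_{bc}=G_{bc}$ for $c\le b$ and $T_{bc}=G_{bc}\ell_b/\ell_c$ for $c>b$. The gaps now appear only in ratios that lie between $0$ and $1$.

*The matrix $T$.* Let $G^{(a)}=(G_{bc})_{b,c\ge a}$, and let $\circ$ denote the entrywise product. Then

$$T+T'=G^{(a)}+G^{(a)}\circ Z,$$

where $Z$ has unit diagonal, $Z_{ac}=Z_{ca}=0$ for $c>a$, and $Z_{bc}=\min(\ell_b^2,\ell_c^2)/(\ell_b\ell_c)$ for $b,c>a$. The kernel $\min(s,t)$ is positive semidefinite on $(0,\infty)$, and hence so is $Z$. Schur's product theorem, applied to $G^{(a)}-\kappa^{-1}I$ and $Z$, gives $G^{(a)}\circ Z\succeq\kappa^{-1}I$. Therefore $\mathbf x'T\mathbf x\ge\|\mathbf x\|^2/\kappa$ for all $\mathbf x$, and $\|T^{-1}\|\le\kappa$.

*The right-hand side.* Since $\dot C=\dot DD'+D\dot D'$, inequalities (10) and (11) give

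$$\|(\phi_{ba})_{b\ge a}\|\le3\lambda_a+\lambda_a^2\le4\sqrt\kappa\,\lambda_a.$$

For $c<a\le b$ we have $G_{bc}=\mathbf t_b'DD'\mathbf t_c/\lambda_c^2$, so (10) gives $\|(G_{bc})_{b\ge a}\|\le\lambda_a/\lambda_c$. Also $(h_{bc})_{b\ge a}$ is a subvector of $\mathbf h_c$. As a vector indexed by $b\ge a$, the $c$th term of the sum on the right of (12) therefore has norm at most $2\lambda_au_c$.

Combining these bounds, we get $u_a\le4\kappa^{3/2}+2\kappa\sum_{c<a}u_c$. By induction, $\sum_{c\le a}u_c\le2\sqrt\kappa\,\{(1+2\kappa)^a-1\}$. ∎

For $a\le k$ let

$$N_a=\sum_{b\le a}(\lambda_b-\lambda_{a+1})\,\mathbf t_b\mathbf t_b',$$

which is the positive part of $H^{1/2}-\lambda_{a+1}I$. Note also that $\mathcal B_k^\tau=Lf(H)D$, where $f(0)=0$ and $f(\rho)=\min\{1,(1-\rho_{k+1}/\rho)_+/\tau\}$ for $\rho>0$. Neither $N_a$ nor $\mathcal B_k^\tau$ depends on the run.

**Lemma 3** *For $\Sigma,\tilde\Sigma\in\mathcal S_\kappa$ at distance $\delta$,*

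$$|\tilde\lambda_a-\lambda_a|\le\tfrac12K_0\delta\ \ (a\le k+1),\qquad\|\tilde N_a-N_a\|\le3K_0\delta\ \ (a\le k),\qquad\|\tilde{\mathcal B}_k^\tau-\mathcal B_k^\tau\|\le\frac{4kK_0}\tau\,\delta.$$

**Proof of Lemma 3:** We first bound the derivatives at a regular point, for $\|\dot\Sigma\|\le1$. We have $|\dot\lambda_a|=|h_{aa}|/(2\lambda_a)\le u_a/2$.

If $\Phi=\sum_af_a\mathbf t_a\mathbf t_a'$ with $f_a=0$ for $a>k$, then

$$\dot\Phi=\sum_{a\le k}\left(\dot f_a\mathbf t_a\mathbf t_a'+\mathbf m_a\mathbf t_a'+\mathbf t_a\mathbf m_a'\right),\qquad\mathbf m_a=\sum_{b>a}\frac{f_a-f_b}{\rho_a-\rho_b}\,h_{ba}\mathbf t_b. \tag{13}$$

For $\Phi=N_j$ with $j\le k$, and for $a<b$, we have $0\le f_a-f_b\le\lambda_a-\lambda_b\le(\rho_a-\rho_b)/\lambda_a$. Thus $\|\mathbf m_a\|\le u_a$. The diagonal part of (13) has norm at most $K_0$, so $\|\dot N_j\|\le3K_0$.

Now take $f_a=w_a$ for $a\le k$. For $a\le k$ and $b>a$ we claim that

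$$0\le f_a-f_b\le\frac{\rho_a-\rho_b}{\tau\rho_a}.$$

For $b\le k$ this follows from $f_a-f_b\le\tau^{-1}\rho_{k+1}(\rho_b^{-1}-\rho_a^{-1})$ and $\rho_{k+1}\le\rho_b$. For $b>k$ it follows from $f_b=0$ and $\rho_b\le\rho_{k+1}$. Hence $\|\mathbf m_a\|\le u_a/(\tau\lambda_a)$.

Along a line of regular points, $w_a$ is locally Lipschitz, and almost everywhere

$$|\dot w_a|\le\frac{|\dot\rho_{k+1}|+|\dot\rho_a|}{\tau\rho_a}\le\frac{u_{k+1}+u_a}{\tau\lambda_a}.$$

Both $\mathbf t_a$ and $\mathbf m_a$ lie in $X_a$. By (10), multiplying (13) by $D$ cancels the factors $1/\lambda_a$:

$$\|\dot\Phi D\|\le\frac1\tau\sum_{a\le k}(3u_a+u_{k+1})\le\frac{3kK_0}\tau.$$

With (11), this yields $\|\dot{\mathcal B}_k^\tau\|\le2+3kK_0/\tau\le4kK_0/\tau$.

It remains to pass through the ties. All three quantities are continuous on $\mathcal S_\kappa$. For $\mathcal B_k^\tau$, pass to convergent subsequences of runs. The weight $w_a$ converges if the limit of $\lambda_a$ is positive, and otherwise the $a$th term of (7) tends to zero.

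We may assume that $q\ge p$. Otherwise, append to both matrices responses of variance $1/2$ that are uncorrelated with all other variables. This changes none of the norms in the statement.

Regular points are then dense. First perturb $D$ to rank $p$, so that $C\succ0$ and $\rho_p>0$. Next replace the $\rho_a$ by nearby, strictly decreasing numbers. Define $\bar C$ from these numbers by (4), keeping $G$ and the $\mathbf t_a$, and replace $D$ by $\bar C^{1/2}C^{-1/2}D$. By Theorem 1, the resulting scatter matrix is regular.

The non-regular points thus form a semialgebraic set with empty interior, and so lie in the zero set of a nonzero polynomial. If $\Sigma$ is outside this zero set, the segment from $\Sigma$ to $\tilde\Sigma$ contains only finitely many non-regular points. Integrating the derivative bounds along the segment proves the lemma for such $\Sigma$. The general case follows by continuity. ∎

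## Appendix B. Robustness properties of the weight space and the slope

**Proof of Theorem 2:** Part (a) is contained in Lemma 3.

(b) Suppose that $a\le k$ and $\lambda_a>\lambda_{a+1}$. Then $P_a=N_aN_a^+$, where the pseudo-inverse has norm $1/(\lambda_a-\lambda_{a+1})$. For every run at $\tilde\Sigma$ we have $(I-\tilde P_a)\tilde N_a=0$. Since the two projectors have equal rank,

$$\|P_a-\tilde P_a\|=\|(I-\tilde P_a)P_a\|=\|(I-\tilde P_a)(N_a-\tilde N_a)N_a^+\|\le\frac{3K_0\delta}{\lambda_a-\lambda_{a+1}}.$$

With $P_0=0$, the projector $Q=P_k-P_{j-1}$ thus satisfies $\|Q-\tilde Q\|\le6K_0\delta/\Delta$.

A unit vector in $\operatorname{span}(\mathbf r_j,\dots,\mathbf r_k)$ can be written as $LQ\mathbf t$ with $\|\mathbf t\|\le\sqrt\kappa$. The vector $\tilde L\tilde Q\mathbf t$ lies in the other span. By (11) and $\Delta\le\sqrt\kappa$, the distance between them is at most

$$\sqrt\kappa\left(\frac\delta2+\frac{6K_0\delta}\Delta\right)\le\frac{7\sqrt\kappa\,K_0\delta}\Delta\le\frac{K\delta}\Delta.$$

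(c) Write $\eta=\eta_k$ and take $\tau=\eta/2$. Then $\mathcal B_k=\mathcal B_k^\tau$, and Lemma 3 gives $\|\tilde{\mathcal B}_k^\tau-\mathcal B_k\|\le8kK_0\delta/\eta$. If $\tilde\eta_k\ge\tau$, then $\tilde{\mathcal B}_k=\tilde{\mathcal B}_k^\tau$ and we are done.

Otherwise $\tilde\lambda_{k+1}>\sqrt{1-\eta/2}\,\tilde\lambda_k$. On the other hand, $\lambda_{k+1}=\sqrt{1-\eta}\,\lambda_k$, so Lemma 3 gives $\tilde\lambda_{k+1}\le\sqrt{1-\eta}\,\tilde\lambda_k+K_0\delta$. The two square roots differ by at least $\eta/4$, and hence $\tilde\lambda_k\le4K_0\delta/\eta$.

Since $\tau\le1/2$, a weight $\tilde w_a$ can be less than one only if $\tilde\lambda_a\le\sqrt2\,\tilde\lambda_k$. By (10),

$$\|\tilde{\mathcal B}_k-\tilde{\mathcal B}_k^\tau\|\le\sqrt2\,k\tilde\lambda_k\le6kK_0\delta/\eta.$$

The total is at most $14kK_0\delta/\eta\le K\delta/\eta$. ∎

**Proof of Theorem 5:** The equality for $\eta_k\ge\tau$ is immediate from (7). Independence of the run was noted before Lemma 3, and that lemma gives the Lipschitz bound.

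Along a ray, the difference quotients of $\mathcal B_k^\tau$ are bounded and semialgebraic. They therefore converge to a directional derivative $\partial\mathcal B_k^\tau(V)$, of norm at most $K\|V\|/\tau$.

Let $\mathbf v=\mathbf z-\boldsymbol\mu$. By (6), the scatter functional at contamination level $\epsilon$ is a scalar multiple of $\Sigma+\epsilon\alpha_C(d)\mathbf v\mathbf v'+o(\epsilon)$. The slope is unchanged when the scatter matrix is multiplied by a scalar, and the Lipschitz bound absorbs the remainder. Hence

$$\mathrm{IF}(\mathbf z,\mathcal B_k^\tau(\hat\Sigma);F)=\partial\mathcal B_k^\tau\big(\alpha_C(d)\,\mathbf v\mathbf v'\big). \tag{14}$$

Finally, $\|\mathbf v\mathbf v'\|\le\|\Sigma\|d^2\le(\kappa+1)d^2$. ∎

**Proof of Theorem 3:** (a) Since $\lambda_k>0$, the gap $\eta_k$ is continuous at $\Sigma$. With $\tau=\eta_k/2$ we therefore have $\mathcal B_k=\mathcal B_k^\tau$ near $\Sigma$, for every run. So (14) holds for $\mathcal B_k$. Theorem 2(c) gives $\|\partial\mathcal B_k(V)\|\le K\|V\|/\eta_k$, and the bound follows.

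(b) The first $k$ steps have no ties, so $\mathcal B_k$ is smooth near $\Sigma$ and $\partial\mathcal B_k$ is linear. We construct a small change of $\Sigma$ that rotates two eigenvectors of $H$ into each other. Put

$$\mathbf t_k(\theta)=\mathbf t_k\cos\theta+\mathbf t_{k+1}\sin\theta,\qquad\mathbf t_{k+1}(\theta)=-\mathbf t_k\sin\theta+\mathbf t_{k+1}\cos\theta,$$

and leave the other basis vectors unchanged. Let $E(\theta)$ be the projector onto the last $p-k$ vectors of this basis, and let $E=E(0)$. With $\nu=\rho_{k+1}^{-1}-\rho_k^{-1}=\eta_k/\rho_{k+1}$, define

$$G^0=G-\nu ECE,\qquad G(\theta)=G^0+\nu E(\theta)CE(\theta).$$

By (4), we have $\mathbf x'G^0\mathbf t=\mathbf x'C\mathbf t/\rho_k$ for all $\mathbf x\in X_k$ and $\mathbf t\in\operatorname{span}(\mathbf t_k,\mathbf t_{k+1})$. Therefore the rotated basis and the original eigenvalues satisfy (4) for $(C,G(\theta))$ whenever $\min(a,b)\in\{k,k+1\}$. If $\min(a,b)<k$ or $\min(a,b)>k+1$, the equations hold because $G(\theta)-G$ contributes nothing to them.

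For small $\theta$, let $\Sigma(\theta)$ have blocks $G(\theta)^{-1}$, $G(\theta)^{-1/2}D$ and $\Sigma_y$. By Theorem 1, its slope is $G(\theta)^{1/2}\{I-E(\theta)\}D$.

Differentiate at $\theta=0$. We have $\dot E=-(\mathbf t_k\mathbf t_{k+1}'+\mathbf t_{k+1}\mathbf t_k')$, and $\dot G=\nu(\dot ECE+EC\dot E)$ has rank at most four. By (10) and $\eta_k\le1/2$,

$$\|\dot G\|\le2\nu\lambda_k\lambda_{k+1}\le3\eta_k.$$

In the nuclear norm, $\|\dot G\|_*\le12\eta_k$. The equation $L\dot L+\dot LL=\dot G$ with $L\succeq\kappa^{-1/2}I$ then gives $\|\dot L\|_*\le6\sqrt\kappa\,\eta_k$. It follows that $\|\dot\Sigma_x\|_*\le12\kappa^2\eta_k$ and $\|\dot\Sigma_{xy}\|_*\le6\kappa^{3/2}\eta_k$, so

$$\|\dot\Sigma\|_*\le24\kappa^2\eta_k.$$

On the other hand, $\|\dot ED\|\ge\|D'\mathbf t_k\|=\lambda_k\sqrt{G_{kk}}\ge\lambda_k/\sqrt\kappa$. Hence

$$\|\partial\mathcal B_k(\dot\Sigma)\|=\|\dot LP_kD-L\dot ED\|\ge\lambda_k/\kappa-6\sqrt\kappa\,\eta_k.$$

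By linearity, some unit eigenvector $\mathbf e$ of $\dot\Sigma$ satisfies $\|\partial\mathcal B_k(\mathbf e\mathbf e')\|\ge\lambda_k/(24\kappa^3\eta_k)-1$. A point $\mathbf z=\boldsymbol\mu+s\mathbf e$ at Mahalanobis distance $d$ has $s^2\ge\lambda_{\min}(\Sigma)d^2$. Inserting such points in (14) and taking the supremum over $d$ proves (b).

(c) By Theorem 1, exchanging $\mathbf t_k$ and $\mathbf t_{k+1}$ in a run gives another run. The two slopes differ by $L(\mathbf t_k\mathbf t_k'-\mathbf t_{k+1}\mathbf t_{k+1}')D$, which is nonzero because $D'\mathbf t_k\ne\mathbf 0$.

For either run, put $E=I-P_k$, keep $D$ and $\Sigma_y$, and replace $G$ by $G+\epsilon ECE$ with $\epsilon>0$. Then (4) holds in the same basis, with $\rho_b$ replaced by $\rho_b/(1+\epsilon\rho_b)$ for $b>k$. The tie at step $k$ has disappeared, so the slope is unique. As $\epsilon\downarrow0$ it tends to the slope of the chosen run. Thus $\mathcal B_k$ has two different limits at $\Sigma$. ∎

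**Proof of Theorem 4:** Let $\Sigma_x$ be diagonal with entries $a_i\in(1,\kappa)$, where $a_1,\dots,a_k$ are distinct and $a_{k+1}=a_k$. Let $\Sigma_y=I/2$. In $\Sigma_{xy}$, put $s$ in the first $k-1$ positions of the first column. In rows $k,k+1$ and columns $1,2$, put the block

$$s\begin{pmatrix}1+\xi&\zeta\\\zeta&1-\xi\end{pmatrix},\qquad\xi^2+\zeta^2\le1.$$

All other entries are zero. For small $s>0$, this disc of models lies in $\mathcal S_\kappa$.

The space $\mathcal E$ is the sum of the projections of $\operatorname{col}\Sigma_{xy}$ onto the eigenspaces of $\Sigma_x$. Its dimension is therefore $k-1$ plus the rank of the block, which is at least $k$. At the boundary point $(\xi,\zeta)=(\cos\vartheta,\sin\vartheta)$,

$$\mathcal E=\operatorname{span}\left(\mathbf e_1,\dots,\mathbf e_{k-1},\ \mathbf e_k\cos\tfrac\vartheta2+\mathbf e_{k+1}\sin\tfrac\vartheta2\right).$$

One turn around the boundary reverses the orientation of this subspace. A continuous family of subspaces over a disc can be oriented continuously, so no continuous extension to the disc exists. ∎
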